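\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mh}{\hat m}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{More Trees Can Hurt a Local Linear Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding trees never increases the mean squared error of a random forest. A local linear forest, however, does not average its trees: it pools their leaves into one kernel and runs one regression. We show that its error can fall, rise, and fall again as trees are added. At a boundary point, we determine the mean squared approximation error up to constants, for every number of trees and every distribution of leaf widths. For centered forests in any dimension $d\ge2$, we determine the integrated risk up to logarithmic factors. Even with the depth and ridge penalty optimally tuned, each of the three changes is by a power of the sample size, and a suitable finite forest converges polynomially faster than the infinite one. Double descent also occurs under greedy residual splitting. Fitting each leaf separately and then averaging removes the effect.
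\end{abstract}

\section{Introduction}

The number of trees $B$ in a random forest \citep{breiman} is usually set as high as the computing budget allows, and for good reason. Given the data, the errors of the trees are independent copies of some random variable $T$, so the forest has mean squared error
\begin{equation}\label{eq:classical}
(\E T)^2+\Var(T)/B .
\end{equation}
The local linear forests of \citet{llf} combine trees differently. If $L_b(x)$ is the leaf of tree $b$ containing $x$, and $I_b$ indexes the observations used to populate that tree, they form the weights
\[
\alpha_i(x)=\frac1B\sum_{b=1}^B\frac{1\{i\in I_b,\ X_i\in L_b(x)\}}{\#\{l\in I_b: X_l\in L_b(x)\}}
\]
and report the intercept $\hat\mu(x)$ that minimizes, jointly with a slope $\theta$,
\begin{equation}\label{eq:llf}
\sum_{i=1}^n\alpha_i(x)\big(Y_i-\mu-\theta\cdot(X_i-x)\big)^2+\lambda\|\theta\|_2^2 .
\end{equation}
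This prediction is nonlinear in the weights, and \eqref{eq:classical} does not apply. We ask what replaces it, and whether more trees still help.

A small example shows what can happen. Suppose that we have unlimited data, uniform on $[0,1]$, and estimate $\mu(x)=x^2$ at $x=0$ with $\lambda=0$. A tree usually gives the leaf $[0,\delta^2]$, but with probability $\delta^5$ it gives $[0,1]$. Table \ref{tab:example} shows the resulting error.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Number of trees & $1$ & $\delta^{-2}$ & $\delta^{-4}$ & $\infty$\\
\midrule
Local linear forest & $\delta^5$ & $\delta^7$ & $\delta^5$ & $\delta^6$\\
Average of leafwise linear fits & $\delta^5$ & $\delta^7$ & $\delta^8$ & $\delta^8$\\
\bottomrule
\end{tabular}
\caption{Order of the mean squared error as $\delta\to0$. The first row follows from Theorem \ref{thm:main}, and the second from \eqref{eq:classical}.}\label{tab:example}
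\end{table}

The cause is leverage. As long as $B\le\delta^{-4}$, a single wide leaf controls the pooled slope and makes it wrong by a constant. This error reaches the intercept multiplied by the mean displacement of the kernel, which is of order $\delta^2+1/B$. Between $B=\delta^{-2}$ and $B=\delta^{-4}$, additional trees therefore do not dilute the damage from a wide leaf. They only make it more likely that the forest contains one.

Our main result, Theorem \ref{thm:main}, is the analogue of \eqref{eq:classical}. Let $H$ be the width of a leaf at a boundary point, and put $m_q=\E H^q$. In mean square and up to constants, a local linear forest behaves like an average of $B$ independent trees, each with error
\begin{equation}\label{eq:W}
W_B=H^2+\frac{m_1H^3}{m_2+H^2/B}.
\end{equation}
The first term is the error of a linear fit on one leaf. The second is the cost of pooling, and it increases with $B$.

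We then show that random feature selection disperses the widths enough to produce the pattern in Table \ref{tab:example}. Theorem \ref{thm:centered} treats centered forests, with noisy data, regression on all $d$ covariates, and error integrated over the whole cube. There the pattern survives optimal tuning of the depth and of $\lambda$. Theorem \ref{thm:greedy} treats honest forests grown by greedy residual splitting.

\subsection{Related Work}

\citet{probst} study monotonicity in the number of trees, and \citet{mattei} prove that averages of exchangeable predictors improve monotonically under every convex loss. The failures of monotonicity in these papers involve nonconvex losses. \citet{belkin} report double descent for forests along a path that first deepens a tree and then adds trees. \citet{buschjaeger} dispute this reading, and \citet{curth} trace the second descent to the change of axis. In our results the loss is squared error, and double descent occurs with $B$ as the only varying parameter.

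Local linear regression with forest weights is due to \citet{bloniarz} and \citet{llf}, and \citet{grf} develop the general principle of pooling weights before solving an estimating equation. \citet{llf} prove a central limit theorem with an upper bound on the error. \citet{zhang} obtain minimax rates for local polynomial fits by forcing the splits to be balanced across coordinates, and they identify dispersion of leaf widths as the weakness of random feature selection. Forests with a linear model in each leaf are developed by \citet{kunzel}. Joint and separate ridge fits on a common set of random trees are compared in \citet{refit}.

Centered forests were analyzed by \citet{biau}, and \citet{arlot} study how the bias of purely random forests decreases with $B$. \citet{klusowski} found the sharp rate for centered forests that average responses. To our knowledge, matching upper and lower bounds for their local linear version were not known, even for $B=\infty$, and non-monotonicity in $B$ had not been observed.

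\section{Regression on Pooled Leaves}\label{sec:pooled}

Throughout, $(X_i,Y_i)$ are independent and identically distributed, $X_i$ is uniform on the unit cube, and $\mu(x)=\E[Y\mid X=x]$. To keep risks finite, we set $\hat\mu(x)=0$ if some $L_b(x)$ is empty or the penalized Gram matrix in \eqref{eq:llf} has an eigenvalue below $n^{-2}$. Thus $\hat\mu(x)$ is always a linear combination of the $Y_i$ whose coefficients have absolute sum $O(n^2)$. We write $c,C$ for positive constants that may change between appearances, and $\asymp$ for equality up to such constants. They never depend on $n$, $B$, $\lambda$ or the depth of the trees.

We begin with the simplest setting in which a regression adjustment is needed. Let $\mu(x)=g(x_1)$, let the test point lie on the face $x_1=0$, and regress on the first covariate alone, with $\lambda=0$. The first side of leaf $b$ is an interval $[0,H_b]$. Replacing the sample in each leaf by its population gives the kernel
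\[
Q=\frac1B\sum_{b=1}^B\mathrm{Unif}[0,H_b].
\]
The \emph{approximation error} is $\Pi g(0)-g(0)$, where $\Pi$ is the projection in $L^2(Q)$ onto affine functions. Put
\[
\mh_q=\frac1B\sum_{b=1}^BH_b^q,\qquad \Phi_B=\frac{\mh_1\mh_3}{\mh_2}.
\]

\begin{proposition}\label{prop:path}
If $g\in C^2[0,1]$ and $g''>0$, then $|\Pi g(0)-g(0)|\asymp\Phi_B$ for all $H_1,\dots,H_B\in(0,1]$. The constants depend only on $\min g''$ and $\max g''$.
\end{proposition}

All proofs are in the Appendix. The case $B=1$ shows that an average of leafwise fits has error at most $C\mh_2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sandwich}
\mh_2\le\Phi_B\le\mh_4^{1/2},
\end{equation}
and the ratio $\Phi_B/\mh_2$ is unbounded. Without a penalty, therefore, the curvature bias of a pooled fit is not controlled by the average squared leaf width. A bound of that form appears in Appendix B of \citet{llf}. Their theorem concerns interior points and a particular positive penalty, and we make no claim about it here.

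\section{Risk and the Number of Trees}

\subsection{Main Result}

Under any splitting rule, the trees of a forest are independent and identically distributed given the training data. So let $H_1,\dots,H_B$ be independent copies of an arbitrary $H\in(0,1]$. With $W_B$ as in \eqref{eq:W}, define
\[
\Psi(B)=(\E W_B)^2+\frac{\E W_B^2}{B},\qquad \Psi(\infty)=\lim_{B\to\infty}\Psi(B)=\Big(m_2+\frac{m_1m_3}{m_2}\Big)^2 .
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every law of $H$ and every $B\ge1$,
\[
c\,\Psi(B)\le\E\Phi_B^2\le C\,\Psi(B).
\]
In the setting of Proposition \ref{prop:path}, the mean squared approximation error is therefore of order $\Psi(B)$.
\end{theorem}

Four moments of $H$ suffice to detect double descent. Let
\[
\Psi_*=\frac{m_1^2m_4}{m_2},\qquad \Gamma=\Big(\frac{m_1^2m_4}{m_2^3}\Big)^{1/2},\qquad \Gamma'=\frac{m_2m_4}{m_3^2},\qquad J=\Big\lceil\log_2\frac{2m_2}{m_4}\Big\rceil .
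\]
By H\"older's inequality $\Gamma,\Gamma'\ge1$, with equality only if $H$ is constant.

\begin{corollary}\label{cor:shape}
If $\Gamma\ge4$, there are integers $1<B_-<B_+\le2/m_2$ such that, with universal constants,
\[
\Psi(1)\ge\Psi_*,\qquad \Psi(B_-)\le C\,\frac{\Psi_*}{\Gamma},\qquad \Psi(B_+)\ge c\,\frac{\Psi_*}{J},\qquad \Psi(\infty)\asymp\frac{\Psi_*}{\Gamma'} .
\]
\end{corollary}

If the width of a leaf at depth $k$ is a product of $k$ independent copies of a nonconstant factor, then $\Gamma$ and $\Gamma'$ grow exponentially in $k$, whereas $J=O(k)$. Both descents and the intervening rise are then exponential in the depth.

\subsection{Integrated Risk of Centered Forests}

Theorem \ref{thm:main} leaves open whether the effect is confined to the boundary, disappears with more regressors, is hidden by noise, or can be tuned away. We rule out all four possibilities in a standard model.

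\begin{assumption}[Centered Trees]\label{as:centered}
Each tree has depth $k$. Every node is halved along a uniformly chosen coordinate, independently of the data and of all other nodes and trees. All $n$ observations populate the leaves.
\end{assumption}

\begin{assumption}[Smooth Signal]\label{as:smooth}
We have $d\ge2$ and $\Var(Y\mid X)=\sigma^2>0$. The function $\mu$ satisfies $|\mu|\le1$ and has a $2$-Lipschitz gradient.
\end{assumption}

Let $\cR(n,k,B,\lambda)$ be the supremum of $\E\int(\hat\mu-\mu)^2\,dx$ over these $\mu$, where \eqref{eq:llf} now uses all $d$ covariates. For $B=\infty$, the weights are replaced by their expectations over the trees. We call $k$ \emph{admissible} if $k_0\le k\le\log_2(n/\log^3n)$, where $k_0$ is a sufficiently large constant depending on $d$.

\begin{theorem}\label{thm:centered}
Suppose Assumptions \ref{as:centered} and \ref{as:smooth} hold, and compute $\Psi$ from $H=2^{-K}$ with $K\sim\Bin(k,1/d)$. For all large $n$, all admissible $k$, all $1\le B\le\infty$ and all $\lambda\ge0$,
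\[
\cR(n,k,B,0)\le C\Big(\Psi(B)+\frac{2^k}n\Big),\qquad
\cR(n,k,B,\lambda)\ge\frac1{(\log n)^{C}}\Big(\Psi(B)+\frac{2^k}n\Big),
\]
where $C$ depends only on $d$ and $\sigma$. The lower bound holds for one of the two functions $x_1$ and $x_1^2$. The average of the $B$ unpenalized leafwise fits has risk at most $C(m_2^2+m_4/B+2^k/n)$.
\end{theorem}

Here $m_q=2^{-k\psi_q}$, with $\psi_q=-\log_2\{1-(1-2^{-q})/d\}$. Define
\begin{gather*}
r_1=\psi_4,\qquad r_-=\psi_1+\tfrac12(\psi_2+\psi_4),\qquad r_+=2\psi_1-\psi_2+\psi_4,\\
r_\infty=2(\psi_1-\psi_2+\psi_3),\qquad r_{\rm av}=2\psi_2,\\
\nu=\frac1{16d-15},\qquad \gamma_-=\frac{r_--\psi_4}{1+r_-},\qquad \gamma_+=\frac{\psi_2-2\nu}{1+r_+}.
\end{gather*}
Let $\cR^*(n,B)$ be the infimum of $\cR(n,k,B,\lambda)$ over admissible $k$ and $\lambda\ge0$. We write $\widetilde\Theta$ for equality up to powers of $\log n$.

\begin{corollary}\label{cor:rates}
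For every $d\ge2$, we have $0<\gamma_-<\gamma_+$ and $r_1<r_+<r_\infty<r_-<r_{\rm av}$. Moreover,
\begin{align*}
\cR^*(n,1)&=\widetilde\Theta\big(n^{-r_1/(1+r_1)}\big), &
\cR^*(n,\lceil n^{\gamma_-}\rceil)&=O\big(n^{-r_-/(1+r_-)}\big),\\
\cR^*(n,\lceil n^{\gamma_+}\rceil)&=\widetilde\Theta\big(n^{-r_+/(1+r_+)}\big), &
\cR^*(n,\infty)&=\widetilde\Theta\big(n^{-r_\infty/(1+r_\infty)}\big).
\end{align*}
With enough trees and a suitable depth, the average of leafwise fits has risk $O(n^{-r_{\rm av}/(1+r_{\rm av})})$.
\end{corollary}

Table \ref{tab:rates} gives the exponents for $d=2$. The regression adjustment does help: the infinite forest improves on the sharp exponent $2\psi_1/(1+2\psi_1)$ of \citet{klusowski}, since $\psi_3>\psi_2$. But a forest stopped at $n^{\gamma_-}$ trees converges faster still.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
& Regression & \multicolumn{4}{c}{Local linear forest} & Leafwise\\
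\cmidrule(lr){3-6}
& forest & $B=1$ & $n^{0.135}$ & $n^{0.271}$ & $\infty$ & average\\
\midrule
Exponent & $0.454$ & $0.477$ & $\ge0.547$ & $0.516$ & $0.531$ & $\ge0.575$\\
\bottomrule
\end{tabular}
\caption{Exponent $a$ in the tuned risk $n^{-a}$ for centered trees with $d=2$. Larger is better.}\label{tab:rates}
\end{table}

\section{Extension to Residual Splitting}

\citet{llf} grow their trees by applying CART to the residuals of a linear regression in each node. We now show that this rule, combined with feature subsampling, generates the required dispersion.

\begin{assumption}[Honest Residual Trees]\label{as:greedy}
Each tree has depth $k$ and uses two disjoint random subsamples of size $s=\lfloor n^\beta\rfloor$, where $0<\beta<1$. One chooses the splits and the other populates the leaves. At each node we draw $\mathtt{mtry}$ distinct coordinates uniformly, with $1\le\mathtt{mtry}<d$. Among splits on these coordinates that leave at least a fraction $\omega$ of the splitting sample in each child, we take a best CART split of the least squares residuals. Here $0<\omega<(2-\sqrt2)/4$.
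\end{assumption}

\begin{theorem}\label{thm:greedy}
Suppose that Assumption \ref{as:greedy} holds, $Y$ is bounded, and $\mu(x)=g(x_1)$ with $g\in C^3[0,1]$, $g''>0$ and $g'''(0)\ne0$. Let $x$ lie on the face $x_1=0$, and let \eqref{eq:llf} use the first covariate alone, with $\lambda=0$. There is $c_0>0$ such that, for all large $n$, all $k\le c_0\log n$ and all $B\le n$,
\[
\E\big(\hat\mu(x)-\mu(x)\big)^2\asymp\Psi(B),
\]
where $\Psi$ is computed from
\[
H=\rho^K,\qquad K\sim\Bin(k,\mathtt{mtry}/d),\qquad \rho=\frac{2+\sqrt2\,\operatorname{sign}g'''(0)}4 .
\]
For $k=\lfloor c_0\log n\rfloor$, the risk falls, rises, and falls again as $B$ goes from $1$ to $n$, each time by at least a fixed positive power of $n$.
\end{theorem}

After a reflection, the conditions on $g$ hold at the face $x_1=1$ for $\log(1+e^{6x_1})$, the regression function in the opening example of \citet{llf}.

\section{Discussion}

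For a local linear forest, the number of trees is a statistical tuning parameter. Pooling lets a wide leaf set the slope that is used to correct all the narrow ones, and in the setting of Theorem \ref{thm:centered} no ridge penalty repairs this. When leaves are large enough to support their own regressions, averaging leafwise fits restores \eqref{eq:classical} and improves the rate.

The results have limits. They concern mean squared error, and the peak at a given test point is driven by forests that contain an unusually wide leaf. The gaps in Table \ref{tab:rates} are small, and we have not measured them in simulations. Theorem \ref{thm:greedy} covers only trees shallow enough for bias to dominate. It would be useful to know what happens when leaves contain a bounded number of observations, so that pooling cannot be avoided, and whether local linear causal forests behave in the same way.

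\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{prop:path}}

The $q$-th moment of $Q$ is $\mh_q/(q+1)$. For $g(t)=t^2$, the normal equations give
\[
g(0)-\Pi g(0)=\frac{\mh_1\mh_3/8-\mh_2^2/9}{\mh_2/3-\mh_1^2/4}.
\]
Since $\mh_2^2\le\mh_1\mh_3$ and $\mh_1^2\le\mh_2$, this lies between $\Phi_B/24$ and $3\Phi_B/2$.

If $f$ is strictly convex, then $f-\Pi f$ is orthogonal to all affine functions, so it changes sign at least twice in $(0,\max_bH_b)$. Being strictly convex, it is positive at $0$. Now apply this observation to $g-\kappa_1t^2$ and $\kappa_2t^2-g$, where $\kappa_1=\min g''/4$ and $\kappa_2=\max g''$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:shape}}

Both sides of Theorem \ref{thm:main} are homogeneous of degree four in $H$. We may therefore drop the restriction $H\le1$ and rescale so that $Bm_2=1$. Put
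\[
S_q=\sum_bH_b^q,\qquad \chi(h)=\frac{h^3}{1+h^2},\qquad U=\sum_b\chi(H_b).
\]
Then $\Phi_B=S_1S_3/(BS_2)$, $\E S_2=1$, and $W_B=H^2+Bm_1\chi(H)$. We have $\E\mh_2^2\asymp m_2^2+m_4/B$ and $\E U^2\asymp B^2(\E\chi)^2+B\,\E\chi^2$, and also $\chi(h)\le h^2/2$. Hence
\begin{equation}\label{eq:PsiU}
\Psi(B)\asymp\E\mh_2^2+m_1^2\,\E U^2,\qquad U/B\le\mh_2/2 .
\end{equation}

\paragraph{Lower bound}
By \eqref{eq:sandwich}, it suffices to show $\E\Phi_B^2\ge c\,m_1^2\E U^2$. If $Bm_1\le2$, this follows from $m_1U\le\mh_2$. Otherwise $B>4$, because $m_1\le B^{-1/2}$, and $\E[H;H>1]\le1/B\le m_1/2$. For $a\ne b$, Jensen's inequality over the other $B-2$ widths gives
\[
\E\Big[\frac{H_a}{S_2}\,\Big|\,H_b\Big]\ge\E\Big[\frac{H_a1\{H_a\le1\}}{H_a^2+H_b^2+1}\,\Big|\,H_b\Big]\ge\frac{m_1}{4(1+H_b^2)} .
\]
Write $\Phi_B=\sum_bT_b$ with $T_b=H_b^3S_1/(BS_2)\ge0$. Summing over $a\ne b$ gives $\E[T_b\mid H_b]\ge m_1\chi(H_b)/8$. The inequalities $\E\Phi_B^2\ge(\sum_b\E T_b)^2$ and $\E\Phi_B^2\ge\sum_b\E T_b^2$ now supply the two terms of $m_1^2\E U^2$.

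\paragraph{Upper bound when wide leaves dominate}
Since $S_3\le S_2^{3/2}$, we have $\Phi_B^2\le S_1^2S_2/B^2$. Expanding the sums,
\begin{equation}\label{eq:crude}
\E\Phi_B^2\le Bm_1^2m_2+m_2^2+2m_1m_3+\frac{m_4}B\le\frac52\Big(Bm_1^2m_2+\frac{m_4}B\Big),
\end{equation}
where we used $m_2^2\le m_1m_3\le m_1\sqrt{m_2m_4}$. This bound holds for every law and every scaling. If $B\,\E[H^2;H>1]\ge1/2$, then $\E U^2\ge B\,\E\chi^2\ge1/8$. The right side of \eqref{eq:crude} equals $\frac52(m_1^2+m_4/B)$, which is then at most $C\Psi(B)$.

\paragraph{Upper bound in the remaining case}
Suppose that $B\,\E[H^2;H\le1]\ge1/2$, and let $A=\{S_2\ge1/4\}$. Split $S_1=S'+S''$ into the contributions from $H_b\le1$ and from $H_b>1$. On $A$ we have $1+H_b^2\le5S_2$ for all $b$, so $S_3/S_2\le5U$. If $S''>0$, we also have $S_3/S_2\le\max_bH_b\le S''$. Thus
\[
\Phi_B\le\big(5S'U+(S'')^2\big)/B\qquad\text{on }A.
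\]
Removing two terms from $S'$ lowers it by at most $2$. Expanding $U^2$ and using independence,
\[
\E(S'U)^2\le\E U^2\cdot\E(2+S')^2\le C(1+B^2m_1^2)\,\E U^2 .
\]
Next, $\E(S'')^4$ is at most the sum, over the $15$ partitions of $\{1,2,3,4\}$, of the products over blocks $I$ of $B\,\E[H^{|I|};H>1]$. One largest block contributes at most $Bm_4$. Every other block has size at most two and contributes at most $1$. Hence $\E(S'')^4\le15Bm_4$, and \eqref{eq:PsiU} gives $\E[\Phi_B^2;A]\le C\Psi(B)$.

On $A^c$ all widths are below $1$, so $\Phi_B\le S_1/B$. An increasing and a decreasing function of independent variables are nonpositively correlated \citep{harris}. Therefore
\[
\E[\Phi_B^2;A^c]\le(m_1^2+B^{-2})\,\prob(A^c).
\]
For independent $\xi_b\ge0$, the probability that $\sum_b\xi_b$ falls at least $t$ below its mean is at most $\exp(-t^2/(2\sum_b\E\xi_b^2))$ \citep{maurer}. Take $\xi_b=H_b^21\{H_b\le1\}$ and $t=1/4$. Since $\sum_b\E\xi_b^2\le2\,\E U$, we obtain
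\[
\prob(A^c)\le\exp\{-1/(64\,\E U)\}\le C(\E U)^2 .
\]
By \eqref{eq:PsiU}, $\E[\Phi_B^2;A^c]\le C\Psi(B)$. This proves Theorem \ref{thm:main}. \qed

\paragraph{The shape of the curve}
Return to the original scale. The first and last claims of Corollary \ref{cor:shape} follow from $\Psi(1)\ge m_4\ge\Psi_*$ and $m_2\le m_1m_3/m_2$. Let $B_0=\sqrt{m_4/(m_1^2m_2)}\ge\Gamma$ and $B_-=\lceil B_0\rceil$. Theorem \ref{thm:main} and \eqref{eq:crude} give $\Psi(B_-)\le Cm_1\sqrt{m_2m_4}=C\Psi_*/\Gamma$.

The event $H^2\le m_4/(2m_2)$ carries at most half of $m_4$. The remaining range of $H^2$ is covered by $J$ intervals $(\tau/2,\tau]$ with $m_4/(2m_2)<\tau\le1$, and one of them carries at least $m_4/(2J)$. For this $\tau$, put $B_+=\lceil\tau/m_2\rceil$. Since $\tau/m_2>\Gamma B_0/2\ge2B_0$, we have $B_-<B_+\le2\tau/m_2$. On the chosen interval $H^2/B_+\le m_2$, so
\[
\Psi(B_+)\ge\frac{m_1^2}{4m_2^2B_+}\cdot\frac\tau2\cdot\frac{m_4}{2J}\ge\frac{\Psi_*}{32J}.
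\]
This proves Corollary \ref{cor:shape}. \qed

\subsection{Proof of Theorem \ref{thm:centered}}

Fix $x$, let $Z=X-x$, and write affine functions as $f=f_0+\sum_jf_jZ_j$. Let $H_{bj}$ be side $j$ of $L_b(x)$. The vectors $(-\log_2H_{bj})_{j\le d}$ are independent multinomials, and their law does not depend on $x$. Compute $\mh_q$ and $\Phi=\Phi_B$ from the first sides $H_{b1}$, and put $s_j^2=B^{-1}\sum_bH_{bj}^2$. Let $Q$ be the average of the uniform distributions on the leaves, and let $\hat Q=\sum_i\alpha_i\delta_{X_i}$.

The plan is to reduce the regression to its first coordinate, compare its bias with $\Phi$, and then account for sampling.

\paragraph{The equivalent kernel}
On a box $L\ni x$ with sides $h_j$ and center $z$, the mean square of $f$ is
\[
\|f\|_L^2=f(z)^2+\frac1{12}\sum_jf_j^2h_j^2\asymp f_0^2+\sum_jf_j^2h_j^2,
\]
because $|z_j-x_j|\le h_j/2$. Averaging over leaves,
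\begin{equation}\label{eq:norm}
\|f\|_Q^2\asymp f_0^2+\sum_jf_j^2s_j^2 .
\end{equation}
The population prediction is $Q(\phi\mu)$, where the affine function $\phi$ is determined by
\begin{equation}\label{eq:rep}
Q(\phi f)+\lambda\sum_{j\ge1}\phi_jf_j=f_0\qquad\text{for all affine }f .
\end{equation}
Taking $f=1$ and $f=\phi$ gives $Q\phi=1$ and $1\le\|\phi\|_Q^2\le\phi_0\le C\|\phi\|_Q$. Hence $\|\phi\|_Q\le C$ and $|\phi_j|\le C/s_j$, so
\begin{equation}\label{eq:phi}
1\le\phi_0\le C,\qquad |\phi-\phi_0-\phi_1Z_1|\le Cv_b\ \text{ on }L_b(x),\qquad v_b=\sum_{j\ge2}\frac{H_{bj}}{s_j}.
\end{equation}

\paragraph{The other coordinates}
For $a=1,2$, define
\[
V_a=\frac{\sum_bv_bH_{b1}^a}{\sum_bH_{b1}^a},\qquad V=V_1+V_2,\qquad \bar v=\frac1B\sum_bv_b\le d .
\]
Let $\cG$ be generated by the first sides. We claim that
\begin{equation}\label{eq:V}
\E[V_a^2\mid\cG]\le d^2,\qquad \E[V_a\mid\cG]\le\E[\bar v\mid\cG].
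\end{equation}
Fix $j\ge2$, put $y_b=H_{bj}/s_j$, and condition on $\cG$. The $H_{bj}$ remain independent, with $-\log_2H_{bj}\sim\Bin(k+\log_2H_{b1},\,1/(d-1))$. If $H_{b1}\ge H_{b'1}$, then $H_{bj}$ is stochastically smaller than $H_{b'j}$. For $p\in\{1,2\}$, the difference $y_{b'}^p-y_b^p$ increases with $H_{b'j}$, and by symmetry it has mean zero when $H_{b'j}$ is replaced by an independent copy of $H_{bj}$. So the conditional $L^p$ norms satisfy $\|y_b\|_p\le\|y_{b'}\|_p$.

The sequences $\|y_b\|_p$ and $H_{b1}^a$ are thus oppositely ordered. Minkowski's inequality and Chebyshev's sum inequality give
\[
\Big\|\frac{\sum_by_bH_{b1}^a}{\sum_bH_{b1}^a}\Big\|_p\le\frac1B\sum_b\|y_b\|_p .
\]
For $p=2$ the right side is at most $1$, since $B^{-1}\sum_by_b^2=1$. Summing over $j$ proves both parts of \eqref{eq:V}.

\paragraph{Upper bound on the bias}
Let $\lambda=0$. By \eqref{eq:rep}, $Q(\phi Z_1)=0$. With \eqref{eq:norm} and \eqref{eq:phi}, this gives $|\phi_1|\le C(1+V_1)\mh_1/\mh_2$. Consequently
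\[
Q(|\phi|Z_1^2)\le C(1+V_2)\mh_2+|\phi_1|\mh_3\le C(1+V)\Phi .
\]
The fit reproduces affine functions, so Taylor's theorem gives $|Q(\phi\mu)-\mu(x)|\le\sum_jQ(|\phi|Z_j^2)$. By symmetry between coordinates, \eqref{eq:V} and Theorem \ref{thm:main},
\begin{equation}\label{eq:biasup}
\E\big(Q(\phi\mu)-\mu(x)\big)^2\le C\,\E\Phi^2\le C\Psi(B).
\end{equation}

\paragraph{Lower bound at a corner}
Now let $\lambda\ge0$ be arbitrary, and put $e_a(x)=Q(\phi Z_1^a)$. The biases for the functions $x_1$ and $x_1^2$ are $e_1$ and $e_2+2x_1e_1$, and their squares sum to at least $c(e_1^2+e_2^2)$. At the corner $x=0$, \eqref{eq:phi} gives
\[
e_a(0)=\phi_0\frac{\mh_a}{a+1}+\phi_1\frac{\mh_{a+1}}{a+2}+O(V_a\mh_a).
\]
With $t=3\mh_3/(4\mh_2)\le1$, the terms in $\phi_1$ cancel from
\[
t\,e_1(0)-e_2(0)=\phi_0\Big(\frac38\Phi-\frac13\mh_2\Big)+O(V\Phi)\ge\Big(\frac1{24}-CV\Big)\Phi .
\]
So there is a constant $\varepsilon>0$ such that $|e_1(0)|+|e_2(0)|\ge\Phi/48$ whenever $V\le\varepsilon$. We deduce that
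\begin{equation}\label{eq:corner}
\E\big[e_1(0)^2+e_2(0)^2\big]\ge c\,k^{-2}\,\E\Phi^2
\end{equation}
by considering three ranges of $B$.

Suppose first that $B\ge k$. Let $A$ be the event that, for each $j$, no value of $H_{bj}$ is shared by more than $\delta B$ trees. For a positive integer $T$, the trees with $y_b\le2^{-T}$ and those with $y_b\ge2^T$ each contribute at most $2^{-T}$ to $B^{-1}\sum_by_b$. The other $y_b$ take at most $2T$ values, so on $A$ they contribute at most $\sqrt{2T\delta}$, by Cauchy--Schwarz. Fix $T$ and then $\delta$ so that $\bar v\le\varepsilon/8$ on $A$. Every atom of $\Bin(k,1/d)$ has mass at most $C/\sqrt k$, so for $k\ge k_0$,
\[
\prob(A^c)\le d(k+1)\,2^B\,(C/\sqrt k)^{\delta B}\le2^{-5k}.
\]
By \eqref{eq:V} and Markov's inequality, $\prob(V>\varepsilon\mid\cG)\le\frac14+C\,\prob(A^c\mid\cG)$. Since $\Phi$ is $\cG$-measurable and $4^{-k}\le\Phi\le1$,
\[
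\E[\Phi^2;V>\varepsilon]\le\tfrac14\E\Phi^2+C2^{-5k}\le\tfrac12\E\Phi^2,
\]
which gives \eqref{eq:corner}.

Suppose next that $2\le B<k$. Tilt the law of the sides by the density $H_{11}^4/m_4$. The first tree now chooses coordinate $1$ with probability $\nu<1/d$ at each step, and each other coordinate with probability greater than $1/d$. The remaining trees are unchanged. By Hoeffding's inequality and a union bound, with tilted probability at least $1/2$ we have $H_{b1}\le2^{-ck}H_{11}$ for all $b\ge2$, and $H_{1j}\le2^{-ck}H_{2j}$ for all $j\ge2$. On this event $v_1\le d\sqrt B\,2^{-ck}$. Since $v_b\le d\sqrt B$ always, we get $V\le2dB^{3/2}2^{-ck}\le\varepsilon$. Using $\Phi\ge H_{11}^2/B$ and \eqref{eq:sandwich},
\[
\E[\Phi^2;V\le\varepsilon]\ge\frac{m_4}{2k^2}\ge\frac{\E\Phi^2}{2k^2}.
\]

Finally, if $B=1$, the coordinates are independent under $Q$. The ridge regression of $Z_1^a$ has zero slope on the other coordinates, so we may omit them. The corner calculation then applies with $V=0$.

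\paragraph{From the corner to the cube}
Fix the array $(H_{bj})$, and at each $x$ use the dyadic boxes containing $x$ with these sides. This does not change the law of $e_a(x)$ at any $x$, so it does not change $\E\int e_a^2$. Write
\[
x_j=\sum_{i\le k}\xi_{ji}2^{-i}+2^{-k}\zeta_j .
\]
Under Lebesgue measure, the $\xi_{ji}$ are fair bits, the $\zeta_j$ are uniform on $[0,1)$, and all are independent. The offset from $x$ to the center of each box is affine in $(\xi,\zeta)$. The moments of $Z$ of order at most three are therefore polynomials of degree at most three in $(\xi,\zeta)$.

By Cramer's rule, $e_a(x)=N_a(\xi,\zeta)/D(x)$, where $N_a$ has degree at most $3(d+1)$ and $D$ is the determinant of the penalized Gram matrix. By \eqref{eq:norm}, $D(x)\asymp\prod_j(s_j^2+\lambda)$ uniformly in $x$. The polynomials of degree at most $3(d+1)$ have an orthonormal basis made of products of Walsh functions and Legendre polynomials. It has at most $Ck^{3(d+1)}$ elements, each bounded by $C$. Cauchy--Schwarz gives the Nikolskii-type inequality $N_a(0)^2\le Ck^{3(d+1)}\int N_a^2$. Together with \eqref{eq:corner} and Theorem \ref{thm:main}, this yields
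\begin{equation}\label{eq:biaslow}
\E\int(e_1^2+e_2^2)\,dx\ge c\,k^{-3d-5}\,\Psi(B).
\end{equation}

\paragraph{Sampling error}
Let $\eta=\sqrt{2^k/n}\,\log n\le(\log n)^{-1/2}$. For a box $L$, let $P_L$ and $\hat P_L$ be the uniform and empirical distributions on $L$. Let $\cE$ be the event that every dyadic box $L$ of volume $2^{-k}$ contains between $n2^{-k-1}$ and $n2^{-k+1}$ observations and satisfies
\[
|(\hat P_L-P_L)(f\tilde f)|\le\eta\|f\|_L\|\tilde f\|_L,\qquad |(\hat P_L-P_L)(f\mu)|\le\eta\|f\|_L
\]
for all affine $f,\tilde f$. There are at most $(k+1)^d2^k$ such boxes, and on each the affine functions have an orthonormal basis bounded by $\sqrt3$. Chernoff's bound for the counts, followed by Hoeffding's inequality given the counts, shows that $\prob(\cE^c)\le e^{-c\log^2n}$. The complement therefore contributes at most $1/n$ to the risk. The event $\cE$ is independent of the trees.

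On $\cE$, the equivalence \eqref{eq:norm} holds for $\hat Q$. The least eigenvalue of the Gram matrix is at least $c4^{-k}\ge n^{-2}$, and $\hat\mu(x)=\sum_i\alpha_i\hat\phi(X_i)Y_i$, where $\hat\phi$ solves \eqref{eq:rep} for $\hat Q$. The proofs of \eqref{eq:phi} and \eqref{eq:biasup} used only \eqref{eq:norm} and the bounds $|Z_j|\le H_{bj}$ on leaf $b$, so they apply to $\hat Q$ as well.

Given the design and the trees, the variance is $\sigma^2\sum_i\alpha_i^2\hat\phi(X_i)^2$. It is at most $\sigma^2\|\hat\phi\|_{\hat Q}^2\max_i\alpha_i\le C2^k/n$. The coefficients $\alpha_i\hat\phi(X_i)$ sum to one and are supported on at most $(k+1)^d$ boxes, so the variance is also at least $c\,2^k/(nk^d)$.

To compare the two biases, let $\ell$ be the population ridge fit to $\mu$. Its normal equations give $\|\ell\|_Q^2\le Q(\mu\ell)$, so $\|\ell\|_Q\le1$, and also $\lambda\sum_{j\ge1}\hat\phi_j\ell_j=Q[\hat\phi(\mu-\ell)]$. Taking $f=\ell$ in the equation for $\hat\phi$, we find that
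\begin{equation}\label{eq:compare}
\big|\hat Q(\hat\phi\mu)-Q(\phi\mu)\big|=\big|(\hat Q-Q)[\hat\phi(\mu-\ell)]\big|\le\eta\|\hat\phi\|_Q(1+\|\ell\|_Q)\le C\eta .
\end{equation}

\paragraph{Conclusion}
The upper bound follows from \eqref{eq:biasup} for $\hat Q$ and the upper bound on the variance. By \eqref{eq:compare} and the lower bound on the variance, on $\cE$ the conditional mean squared error is at least
\[
c(\log n)^{-d-2}\big\{(Q(\phi\mu)-\mu(x))^2+2^k/n\big\}.
\]
The lower bound now follows from \eqref{eq:biaslow}. On $\cE$, the conditional mean squared error is a bounded continuous function of the frequencies of the finitely many possible leaves at $x$. Both bounds thus pass to $B=\infty$ by the law of large numbers and dominated convergence.

For the leafwise average, the case $B=1$ shows that on $\cE$ the fit on leaf $b$ has conditional bias at most $C\sum_jH_{bj}^2$ and conditional variance at most $C2^k/n$. Averaging gives a risk of at most $C(\E\mh_2^2+2^k/n)$, as claimed. \qed

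\subsection{Proof of Corollary \ref{cor:rates}}

Regard $\psi$ as a function of $q\ge0$. Its derivative $\psi'=1/\{1+(d-1)2^q\}$ is decreasing and at most $1/2$, so $-\psi''=(\log2)\,\psi'(1-\psi')$ is positive and decreasing. The numbers $D_q=2\psi_q-\psi_{q-1}-\psi_{q+1}$ thus satisfy $D_1>D_2>D_3>0$. The ordering of the exponents follows from
\[
r_+-r_1=D_1,\quad r_\infty-r_+=D_3,\quad r_--r_\infty=D_2-\tfrac12D_3,\quad r_{\rm av}-r_-=D_2+\tfrac12D_3 .
\]
Put $z=\psi_2-2\nu$. Since $\nu=\psi'(4)\le(\psi_4-\psi_2)/2$, we have $z\ge r_{\rm av}-\psi_4>r_--\psi_4>0$. Hence $\gamma_+>\gamma_->0$.

Balancing $2^{-rk}$ against $2^k/n$ gives $2^k\asymp n^{1/(1+r)}$ and the rate $n^{-r/(1+r)}$. As $\Psi(1)\asymp2^{-r_1k}$, $\Psi(\infty)\asymp2^{-r_\infty k}$ and $m_2^2=2^{-r_{\rm av}k}$, Theorem \ref{thm:centered} gives the claims for $B=1$, for $B=\infty$ and for the leafwise average. If $B=\lceil n^{\gamma_-}\rceil$ and $2^k\asymp n^{1/(1+r_-)}$, then $B\asymp\sqrt{m_4/(m_1^2m_2)}$, and \eqref{eq:crude} gives $\Psi(B)\le C2^{-r_-k}$.

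It remains to treat $B=\lceil n^{\gamma_+}\rceil=\lceil2^{zk_*}\rceil$, where $k_*=(\log_2n)/(1+r_+)$. From $(m_2+H^2/B)^2\ge4m_2H^2/B$ and $(\E W_B)^2\le\Psi(\infty)\le4\Psi_*$, we get $\Psi(B)\le C(m_4/B+\Psi_*)$. At $k=\lfloor k_*\rfloor$ this is at most $C2^{-r_+k}$, which gives the upper bound.

For the lower bound we must consider every admissible depth. If $k\ge k_*$, then $2^k/n\ge2^{-r_+k_*}$. If $k<k_*$, consider the event $K=\lceil\nu k\rceil$. By Stirling's formula it carries a share $\prob(\Bin(k,\nu)=\lceil\nu k\rceil)\ge c/\sqrt k$ of $m_4$. On this event, $2^{zk}m_2/4\le H^2\le2^{zk}m_2\le Bm_2$. Therefore
\[
\Psi(B)\ge\frac{c\,2^{zk}}{B\sqrt k}\,\Psi_*=\frac{c\,2^{(z-r_+)k}}{B\sqrt k}\ge\frac{c\,2^{-r_+k_*}}{\sqrt k},
\]
where the last step uses $z\le\psi_2\le r_+$. Theorem \ref{thm:centered} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:greedy}}

Let $K_b$ count the levels, on the path to $x$ in tree $b$, at which the first coordinate is a candidate. The $K_b$ are independent $\Bin(k,\mathtt{mtry}/d)$ variables. We show that $H_b\asymp\rho^{K_b}$ for all $b$, outside a negligible event.

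\paragraph{Uniform approximation}
Over a uniformly bounded VC-subgraph class, the probability that some empirical mean of $s$ observations deviates from its expectation by more than $t\ge1/s$ is at most $Cs^Ce^{-cst^2}$ \citep[Chapter 9]{gyorfi}. Apply this with $t=s^{-1/3}$ to all $2B$ subsamples, and to indicators of boxes multiplied by $1$, $X_j$, $X_jX_l$, $Y$ or $YX_j$. The failure probability is smaller than every power of $n$. We work on the complementary event.

Every node has empirical mass at least $\omega^k$. For small $c_0$, its volume and all its sides are then at least $\omega^k/2$, and its population Gram matrix has least eigenvalue at least $c\omega^{2k}$. Every admissible cut lies at a relative position in $[\omega/2,1-\omega/2]$. The square root of the normalized CART criterion is
\[
\big|\hat\E[\text{residual}\cdot1\{\text{left child}\}]\big|\big/\sqrt{\hat p(1-\hat p)},
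\]
where $\hat\E$ averages within the node and $\hat p$ is the fraction in the left child. By perturbing the normal equations, this quantity differs from its population value by at most $Cs^{-1/3}\omega^{-Ck}$. The same bound holds for the final prediction. Choose $c_0$ so small that these errors are at most $s^{-1/4}=o(\omega^{4k})$.

\paragraph{The choice of coordinate}
Consider a node with first side $[0,h]$, and let $R_h$ be the residual of $u\mapsto g(hu)$ from its affine projection in $L^2[0,1]$. The population criterion vanishes on all other coordinates. For a cut on the first coordinate at relative position $t$, it is
\[
\Delta_h(t)=\Big|\int_0^tR_h\Big|\Big/\sqrt{t(1-t)} .
\]
Put $\rho_\pm=(2\pm\sqrt2)/4$. Both positions are admissible. The averages of a convex function over concentric intervals increase with their length. Applying this to $g(hu)-ch^2u^2$ gives $\int_{\rho_-}^{\rho_+}R_h\le-ch^2$, so $\max_\pm\Delta_h(\rho_\pm)\ge ch^2$. Hence the first coordinate is chosen whenever it is a candidate.

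\paragraph{The position of the cut}
Let $P_2=6u^2-6u+1$ and $P_3=20u^3-30u^2+12u-1$ be the shifted Legendre polynomials. As $h\to0$, Taylor's theorem gives, uniformly on $[0,1]$,
\[
R_h=c_h\{P_2+\kappa hP_3+o(h)\},\qquad c_h\sim\frac{g''(0)h^2}{12},\qquad \kappa=\frac{g'''(0)}{10\,g''(0)} .
\]
After division by $c_h$, the empirical criterion is therefore
\[
\sqrt{t(1-t)}\;\big|1-2t-\kappa h\{1-5t(1-t)\}\big|+o(h),
\]
uniformly over admissible $t$. The leading function $\sqrt{t(1-t)}\,|1-2t|$ has exactly two maxima, at $\rho_\pm$, and both are nondegenerate. So the chosen cut lies within $O(\sqrt h)$ of one of them. Near $\rho_\pm$, the perturbation equals $\pm3\kappa h/(8\sqrt8)+o(h)$. Once $h$ is below a fixed threshold, the cut is thus at $\rho+O(\sqrt h)$.

Each cut on the first coordinate multiplies $h$ by a factor in $[\omega/2,1-\omega/2]$. Only boundedly many such cuts occur above the threshold, and the later errors $O(\sqrt h)$ have a bounded sum. It follows that $H_b\asymp\rho^{K_b}$.

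\paragraph{Conclusion}
Changing each width by a bounded factor changes $\Phi_B$ by a bounded factor. Moreover $\Phi_B\ge c\omega^{2k}$, which dominates the sampling error. Proposition \ref{prop:path} and Theorem \ref{thm:main} now give the stated risk. The exceptional event does not matter, since $|\hat\mu|\le Cn^2$ and $\Psi(B)\ge\rho^{4k}\ge n^{-C}$.

For $k=\lfloor c_0\log n\rfloor$, both $\Gamma$ and $\Gamma'$ are at least fixed positive powers of $n$, and $J=O(\log n)$. Decrease $c_0$ so that $n\ge4m_2^{-4}$. Then $B_+<n$, and the bound $W_n\le2/m_2$ gives $\Psi(n)\le\Psi(\infty)+m_2^2\le2\Psi(\infty)$. Corollary \ref{cor:shape} yields the fall, rise and fall along $B=1,\ B_-,\ B_+,\ n$. \qed

\end{document}
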